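# The Sharp Sample Complexity of Clustering and Inference From Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ users belongs to one of $r$ types and compares about $L$ random pairs among $m$ items, following the Bradley–Terry model of that type. For scores drawn uniformly from $[0,b]$ with $b\le5$, Wu, Xu, Srikant, Massoulié, Lelarge and Hajek recover most users' scores once $L$ exceeds $r^2\max\{1,m/n\}$ by logarithmic factors. Low-rank methods replace $r^2$ by $r$. We determine the threshold for every fixed $b>0$. Almost all users' scores can be recovered when $L\gg1+rm/n$ and $L\ge(1+\delta)\log r/I$, where $I$ is an explicit mutual information, and neither condition can be relaxed. Our estimator has relative error $O(\sqrt{rm/(nL)})$, which is optimal even with known clusters. The fraction of users it misses is given by a random coding exponent, for which we prove a matching lower bound. For $r\le\sqrt m$, the same guarantee holds in polynomial time provided $L\gg r\sqrt{m/n}$.

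## I. Introduction

A recommender seldom sees enough comparisons from one user to rank all the items, so it must pool users with similar tastes. Wu et al. [1] studied this task in a mixture of Bradley–Terry models, with $r$ clusters of $K=n/r$ users and one score vector per cluster. Let $L$ be the expected number of comparisons per user. Their main theorem [1, Theorem 2] requires the score range $b$ to be at most $5$. It gives relative error $O(\max\{\eta_1,\eta_2\})$ for all but $O(K\eta_1)$ users, where
$$\eta_1\asymp\frac{r^2\max\{1,m/n\}\log m\log n}{L},\qquad \eta_2\asymp\sqrt{\frac{m\log m}{KL}}.$$
A user's type, however, carries only $\log r$ nats. One may therefore hope that $L$ needs to grow only logarithmically with $r$ when there are many users.

Our first contribution confirms this, with the exact constant. We view the score vectors as an unknown random code, and each user as a noisy transmission of one codeword. We show that the code can be learned at any rate below the mutual information, and as accurately, up to a constant factor, as if the types were known.

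Our second contribution is an efficient algorithm. Near the threshold, two given users typically have no item in common, so we do not compare users directly. We estimate the score vectors from moments first and cluster afterwards. The table lists values of $L$ that give vanishing error for almost all users.

| Method | Comparisons per user |
|---|---|
| Wu et al. [1], $b\le5$ | $\omega(r^2\max\{1,m/n\}\log m\log n)$ |
| Nuclear norm [2], [3] | $\omega(r\max\{1,m/n\}\log(m+n))$ |
| This paper, polynomial time, $r\le\sqrt m$ | $\max\{(1+\delta)\log r/I,\ \omega(1+rm/n+r\sqrt{m/n})\}$ |
| This paper, optimal | $\max\{(1+\delta)\log r/I,\ \omega(1+rm/n)\}$ |

### A. Related Work

Minimax rates for a single type are given in [4], [5]. For many types, the strongest earlier guarantees we know treat the score matrix as having rank $r$. Mean squared error bounds appear in [2], [3], and entrywise bounds in [6], [7]. A row of a general rank-$r$ matrix has $r$ free parameters, so these guarantees need at least order $r$ comparisons per user. Oh and Shah [8] estimate mixture parameters by tensor decomposition. Nguyen and Zhang [9] cluster full rankings.

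Our exponent is Gallager's [10], adapted to a Poisson block length. Its tightness for the average code is classical [11], whereas we need both bounds for a typical realization. Coding arguments have been applied to collaborative filtering [12] and to clustering short reads [13]. Dreveton et al. [14] identify Chernoff information as the clustering exponent when it is $\omega(\log r)$. That regime excludes the threshold studied here.

For Gaussian mixtures, the analogues of our efficiency conditions $L\gg r\sqrt{m/n}$ and $L\gg\sqrt m$ are barriers for low-degree polynomials [15]. Even [16] extends this to missing data and locates the statistical threshold there, without sharp constants. Carpentier and Verzelen [17] find a further barrier in moderate dimension.

Our algorithm builds on several known ideas:

- net-win vectors [1];
- whitened moments of independent views [18], and row space estimation from very sparse rows [19];
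- Grothendieck's inequality for sparse data [20];
- robust tensor decomposition [21];
- stochastic EM [22], and local analysis of EM with fresh samples [23], [24].

## II. Problem Setup

Fix $b>0$ and let $r\ge2$. The score vectors $\theta_1,\dots,\theta_r\in[0,b]^m$ have independent uniform entries. User $u$ has type $z_u$, and $K=n/r$. For a vector $\gamma$ and a pair $e=(i,j)$ with $i<j$, write $\gamma_e=\gamma_i-\gamma_j$. Let $f(x)=(e^x-1)/(e^x+1)$.

Under the law $P_\gamma$, a comparison vector $R$ has independent entries with
$$P_\gamma(R_e=0)=1-p,\qquad P_\gamma(R_e=\pm1)=p\,\frac{1\pm f(\gamma_e)}2 .$$
We observe independent vectors $R_u\sim P_{\theta_{z_u}}$, and we know $r$, $b$ and $p$. Set
$$L=p\binom m2,\qquad d=\frac{KL}m .$$
Let $\gamma^\circ$ denote $\gamma$ shifted to have mean zero. The error of an estimate $\hat\theta_u$ is
$$\mathrm{err}_u=\|\hat\theta_u-\theta^\circ_{z_u}\|_2\,/\,\|\theta^\circ_{z_u}\|_2 .$$

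An assignment of types is *balanced* if every cluster size is within $\min\{K/2,\ m^{1/10}\sqrt K\}$ of $K$. The model of [1] is the case of equal sizes. Throughout, $m\to\infty$, $\log r\le m^{1/8}$ and $\log n=o(m^2)$. Independent uniform types are then balanced with high probability (w.h.p.) if $K\ge m^{1/3}$.

### A. Notation and Outline

Vectors are rows, $\mathbf e_i$ is a standard basis vector, and $\|\cdot\|$ is the spectral norm. We put $\|B\|_{\infty\to1}=\max_{x,y\in\{\pm1\}^m}xBy^\top$. The notation $x\gg y$ means $x/y\to\infty$. A number $\delta\in(0,1)$ is fixed, and the positive constants $c,C$ depend only on $b$ and $\delta$.

With $\operatorname{avg}_e$ the average over all pairs, define
$$|\gamma|_*^2=\operatorname{avg}_e\gamma_e^2=\frac2{m-1}\|\gamma^\circ\|_2^2 .$$
Let $Q$ be the law $P_\gamma$ for $\gamma=0$, and put
$$\lambda(\gamma)=\frac{dP_\gamma}{dQ}=\prod_e\bigl(1+R_ef(\gamma_e)\bigr),\qquad \xi(\gamma)=\log\lambda(\gamma),\qquad N=\sum_e|R_e| .$$
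A subscript $u$ on these quantities means evaluation at $R_u$. For a type $k$, the symbols $P_k,\mathbb E_k,\lambda_k,\xi_k$ refer to $\gamma=\theta_k$, and $\pi_k=\lambda_k/\sum_j\lambda_j$.

Let $U,U'$ be independent and uniform on $[0,b]$, and let $F=f(U-U')$. Define
$$I=\mathbb E[(1+F)\log(1+F)],\qquad \phi(s)=\mathbb E(1+F)^s,\qquad g(\rho)=1-\phi\Bigl(\frac1{1+\rho}\Bigr)^{1+\rho},$$
$$\mathcal E=\max_{0\le\rho\le1}\{Lg(\rho)-\rho\log r\}.$$
We have $0<I\le\log2$, $g(0)=0$ and $g'(0)=I$. Hence $IL\ge(1+\delta)\log r$ implies $cL\le\mathcal E\le L$ and $\log r\le L$. Finally, set $h(x)=\mathbb Ef(x-U)$ and $\nu^2=\mathbb Eh(U)^2\in(0,1]$.

Section III states the algorithm and the results. Section IV treats initialization, and Section V treats refinement. Section VI contains the proofs.

## III. Algorithm and Main Result

The *net-win vector* of user $u$ is $S_u=\sum_{e=(i,j)}R_{u,e}(\mathbf e_i-\mathbf e_j)$. The *fit* of a set $\Gamma$ of users is a point that maximizes the concave function $\sum_{u\in\Gamma}\xi_u(\gamma)$ over $[0,b]^m$ to within $1$. All outputs are centered at the end.

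**Algorithm 1.**

- **Step 0: Dense case.** If $L\ge\sqrt m\log^{5/4}(mn)$, join users $u\ne v$ when $\langle S_u,S_v\rangle\ge\nu^2p^2m^3/2$. Give each user the fit of its connected component, and stop.
- **Step 1: Splitting.** Let $T=\lceil\frac14\log_2\min\{K,d\}\rceil$. Put $\alpha_t=2^{t-T-3}$ for $1\le t\le T$, and $\alpha_0=\frac12-\sum_{t\ge1}\alpha_t\ge\frac14$. Form two sides, each with batches $0,\dots,T$. Each user independently joins one batch, choosing batch $t$ of a given side with probability $\alpha_t$.
- **Step 2: Initialization.** On each side, compute a list $\tilde\theta_1,\dots,\tilde\theta_r$ from batch $0$. Use either the moment method or the search of Section IV.
- **Step 3: Refinement.** On each side, repeat the following for $t=1,\dots,T$. Independently give each user $u$ of batch $t$ the label $k$ with probability proportional to $\lambda_u(\tilde\theta_k)$. Then replace each $\tilde\theta_k$ by the fit of the users of this batch with label $k$.
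- **Step 4: Assignment.** Give each user $u$ the vector that maximizes $\lambda_u$ in the final list of the other side.

**Theorem 1.** *Let the assignment be balanced, and suppose that*
$$L\to\infty,\qquad IL\ge(1+\delta)\log r,\qquad d\to\infty. \tag{1}$$
*Then w.h.p. Algorithm 1 with the search satisfies*
$$\mathrm{err}_u\le C\sqrt{\frac{rm}{nL}}=\frac C{\sqrt d}\qquad\text{for all but at most }\ ne^{-(1-o(1))\mathcal E}\ \text{ users.}$$
*The same holds with the moment method if, in addition,*
$$r=o(m),\qquad L\gg r\sqrt{m/n},\qquad nL^3\gg r^4\log m. \tag{2}$$
*The running time is polynomial with the moment method, and also in the dense case. If $r\le\sqrt m$, the middle condition in (2) implies the other two.*

**Theorem 2.** *The following hold for every estimator.*

1. *For any balanced assignment, even a known one, each user satisfies $\mathbb P(\mathrm{err}_u\le c\min\{1,d^{-1/2}\})\le e^{-m}$ for large $m$.*
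2. *Suppose $r\to\infty$ and $IL\le(1-\delta)\log r$. Let the types be independent and uniform, or uniform subject to equal cluster sizes. Then w.h.p. $\mathrm{err}_u\ge1/2$ for all but $o(n)$ users.*
3. *Suppose $L\to\infty$ and $IL\ge(1+\delta)\log r$. Let the types be independent and uniform with $\mathcal E\le(1-\delta)\log n$, or uniform subject to equal sizes with $\mathcal E\le(1-\delta)\log K$. Then w.h.p. $\mathrm{err}_u\ge1/2$ for at least $ne^{-(1+o(1))\mathcal E}$ users.*

The condition $L\to\infty$ is needed too, since otherwise a constant fraction of the users make no comparison. So (1) is the threshold for estimating almost all users.

Suppose that $\eta_1=O(1)$, as is needed for the bound of [1] to be informative. Then (1) and (2) hold, because $L\le m^2$ forces $r=o(m)$. Moreover $\mathcal E\gg\log n$. In this whole range, Theorem 1 gives error $O(\eta_2/\sqrt{\log m})$ in polynomial time, with no exceptional users and for every fixed $b$.

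For $r\le\sqrt m$, condition (2) follows from (1) if $n=O(m)$, or if $n\gg r^2m/\log^2r$. In both cases the sharp threshold is attained efficiently. For example, take $n=m^2$ and $r=m^{1/3}$. Then $(1+\delta)\log m/(3I)$ comparisons per user suffice, compared with order $m^{1/3}\log m$ in [2], [3] and $m^{2/3}\log^2m$ in [1].

## IV. Initialization

A list of $r$ vectors in $[0,b]^m$ is *$\eta$-accurate* if, after relabeling, $|\tilde\theta_k-\theta_k|_*\le\eta$ for all $k$. A *$(K',\beta)$-batch* is a fixed set containing $w_kK'$ users of each type $k$, where $|w_k-1|\le\beta$.

The dense case needs no initial list.

**Lemma 1.** *If $L\ge\sqrt m\log^{5/4}(mn)$, then w.h.p. the components in Step 0 are the true clusters.*

In the rest of this section we assume (1) and $K\ge m^{1/3}$. We work with a $(K',o(1))$-batch, where $K/4\le K'\le K$.

### A. Moments of net-win vectors

Divide the pairs $(i,j)$ into five classes according to $i+j$ modulo $5$. Let $\ell=\lfloor L/10\rfloor$, and discard the users with fewer than $\ell$ comparisons in some class. For each remaining user $u$ and each class $a$, select $\ell$ of these comparisons at random. Let $Z_u^a$ be their net-win vector multiplied by $m/(2\ell)$.

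For a user of type $k$, the mean of $Z^a_u$ is close to the row $h_k$ of the $r\times m$ matrix $H=(h(\theta_{k,i}))$. Thus
$$M=\frac1{K'}\sum_u(Z_u^4)^\top Z_u^5$$
estimates $H^\top H$.

Let $\|B\|_G=\max\sum_{i,j}B_{ij}\langle x_i,y_j\rangle$, where the maximum is over unit vectors. Grothendieck's inequality (see [20]) gives $\|B\|_{\infty\to1}\le\|B\|_G\le2\|B\|_{\infty\to1}$. Let $X$ solve the following semidefinite program to within $1$:
$$\text{minimize }\|X-M\|_G\quad\text{subject to}\quad0\preceq X\preceq2m\,\mathrm{Id},\quad X_{ii}\le r\ \text{ for all }i.$$
Put $\Phi=X^{1/2}/(\nu^2m)$.

**Lemma 2.** *Under (2), w.h.p. $\|X-H^\top H\|_{\infty\to1}=o(m^2)$, and $\|H\Phi-O\|=o(1)$ for some matrix $O$ with orthonormal rows $o_1,\dots,o_r$.*

So $\Phi$ preserves the signal of every type. Since $\operatorname{tr}X\le rm$, it passes only about $r$ dimensions of noise. Put
$$Y_u^a=Z_u^a\Phi,\qquad\mathcal T=\frac1{K'}\sum_uY_u^1\otimes Y_u^2\otimes Y_u^3 .$$
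A *flattening* of such a tensor is one of its three rearrangements as an $m\times m^2$ matrix.

We use the following result [21, Theorem 1.1]. There is a randomized polynomial-time algorithm that, given a symmetric $3$-tensor $\mathcal T'$, returns a set of vectors with this property. For every orthonormal set $\{o_k\}$, the squared Hausdorff distance between the two sets is at most an absolute constant times the spectral norm of the flattening of $\mathcal T'-\sum_ko_k^{\otimes3}$. Repetition makes the failure probability $o(1)$.

The *moment method* runs this algorithm on the symmetrization of $\mathcal T$ and keeps a maximal $1$-separated subset $\{\hat o_k\}$ of the output. It clips the entries of $\hat o_kX^{1/2}$ to $[h(0),h(b)]$ and applies $h^{-1}$ to obtain $\tilde\theta_k$.

**Lemma 3.** *Under (2), w.h.p. the moment method returns an $o(1)$-accurate list.*

### B. Exhaustive search

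Fix a small constant $\zeta>0$, and take the regular grid on $[0,b]^m$ with spacing $b/\lceil b/\zeta\rceil$. A grid point $\gamma$ *explains* user $u$ if $\xi_u(\gamma)\ge(I-\zeta)L$. The *search* accepts each grid point that explains at least $K'/4$ users. It returns a maximal set of accepted points at mutual $|\cdot|_*$-distance at least $b/4$.

**Lemma 4.** *For each fixed $\eta\in(0,b/10)$ and each sufficiently small $\zeta$, w.h.p. the search returns an $\eta$-accurate list.*

## V. User Clustering and Score Vector Estimation

### A. User clustering

For a fixed list, define
$$\tilde\pi_k=\frac{\lambda(\tilde\theta_k)}{\sum_j\lambda(\tilde\theta_j)},\qquad\Delta_j=\xi(\tilde\theta_j)-\xi_j,\qquad D=\max_j|\Delta_j| .$$
Then $\tilde\pi_j\le e^{2D}\pi_j$ for every $j$. The next lemma therefore bounds the probability of a wrong label.

**Lemma 5.** *Assume (1). For each $\varepsilon>0$ there is $\eta>0$, depending only on $b$ and $\varepsilon$, such that the following holds w.h.p. over the scores. Every $\eta$-accurate list satisfies*
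$$\mathbb E_k\bigl[(1-\pi_k)e^{6D}\bigr]\le e^{-\mathcal E+\varepsilon L}\qquad\text{for all }k.$$

Since $\mathcal E\ge cL$, there are constants $\eta_*,c_0>0$ such that every $\eta_*$-accurate list satisfies
$$\mathbb E_k\bigl[(1-\pi_k)e^{6D}\bigr]\le e^{-c_0L}. \tag{3}$$
Algorithm 1 runs the search with a value of $\zeta$ that yields an $\eta_*$-accurate list.

### B. Score vector estimation

The following version of the classical Hellinger argument allows the set of users to depend on the data.

**Lemma 6.** *Let $\Gamma$ be a random set of users, and put $\mathcal L(\gamma)=\sum_{u\in\Gamma}\xi_u(\gamma)$. Fix $\theta\in[0,b]^m$, $A\ge m$ and $B\ge0$. Suppose that*
$$\mathbb E\,e^{(\mathcal L(\gamma)-\mathcal L(\theta))/2}\le\exp\bigl(-c_1A|\gamma-\theta|_*^2+B\bigr)\qquad\text{for all }\gamma\in[0,b]^m .$$
*Suppose also that, with probability at least $1-e^{-m}$, the users in $\Gamma$ make at most $C_1A$ comparisons in total. Then, with probability at least $1-2e^{-m}$, the fit $\hat\theta$ of $\Gamma$ satisfies $|\hat\theta-\theta|_*^2\le C'(m+B)/A$. Here $C'$ depends only on $b,c_1,C_1$.*

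In [1, Theorem 3], the fraction of misclustered users enters the estimation error. Sampling the labels removes this term. With exact scores and equal cluster sizes, the users wrongly added to a cluster compensate on average for those wrongly removed.

**Theorem 3.** *Assume (1). Apply one round of Step 3 to a fixed $\eta$-accurate list and a $(K',\beta)$-batch, where $\eta\le\eta_*$, $\beta\le1/2$ and $K'L\ge m$. For scores satisfying (3) and large $m$, with probability at least $1-2re^{-m}$ the new list is $\eta'$-accurate, where*
$$\eta'=C\sqrt{\frac m{K'L}}+e^{-cL}(\eta+\beta).$$

## VI. Proofs

The theorems are proved first, followed by the lemmas. We begin with facts used throughout.

It suffices to argue along subsequences. So whenever $IL\ge(1+\delta)\log r$, we may assume that $(\log r)/L\to\kappa<I$.

Let $\Psi$ be a fixed bounded function of $i\le3$ variables. Changing the scores of one item moves the average below by $O(1/m)$. By McDiarmid's inequality and a union bound, w.h.p.
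$$\operatorname{avg}_e\Psi(\theta_{k_1,e},\dots,\theta_{k_i,e})=\mathbb E\Psi(U_1-U_1',\dots,U_i-U_i')+O(m^{-1/4}) \tag{4}$$
for all distinct $k_1,\dots,k_i$. Here the $U_j,U_j'$ are independent copies of $U$. Each argument uses finitely many functions $\Psi$. Except in Theorem 2, part 1, we take the scores to satisfy (4) for these functions. In particular, uniformly over $j\ne k$,
$$|\theta_k|_*^2=\frac{b^2}6+o(1),\qquad|\theta_k-\theta_j|_*^2=\frac{b^2}3+o(1),\qquad\mathbb E_k\xi_k=(I+o(1))L. \tag{5}$$

Let $G_e\ge0$ with $G_e(0)=1$, and put $a_e=(G_e(1)+G_e(-1))/2$. Then
$$\mathbb E_Q\prod_eG_e(R_e)=\prod_e\bigl(1+p(a_e-1)\bigr)\le\exp\bigl(L(\operatorname{avg}_ea_e-1)\bigr). \tag{6}$$
Equality holds up to a factor $e^{o(L)}$ when $p\to0$ and the $a_e$ are bounded.

The functions $\log(1\pm f)$ vanish at $0$, are $1$-Lipschitz, and have second derivative in $[-1/4,0]$. On $[-b,b]$, both $f'$ and $1-|f|$ are bounded away from zero. Factorizing over pairs therefore gives, for $\gamma,\gamma'\in[0,b]^m$ and $\tau=|\gamma-\gamma'|_*$,
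$$\mathrm{KL}(P_\gamma\|P_{\gamma'})\asymp L\tau^2,\qquad\mathbb E_\gamma\sqrt{\frac{\lambda(\gamma')}{\lambda(\gamma)}}\le e^{-cL\tau^2},\qquad\mathbb E_\gamma\frac{\lambda(\gamma')^2}{\lambda(\gamma)^2}\le e^{CL\tau^2}. \tag{7}$$

### A. Proof of Theorem 1

In the dense case, Lemma 1 recovers the clusters. Apply Lemma 6 to each true cluster with $A=KL$ and $B=0$. Its hypotheses follow from (7) and a Chernoff bound. By (5), every user has error at most $C/\sqrt d$.

Outside the dense case, $K\ge m^{1/3}$ for large $m$. Indeed, $K<m^{1/3}$ would give $\log(mn)\le2m^{1/8}$ and hence $d\le3m^{-1/96}$, contrary to (1).

Put $K_t=\alpha_tK$ and $d_t=\alpha_td$. Then $K_t\ge m^{1/4}/8$ and $d_t\ge d^{3/4}/8$. By balance and Bernstein's inequality, the number of users of a given type in batch $t$ is within $2m^{1/10}\sqrt{K_t}$ of $K_t$, except with probability $2e^{-cm^{1/5}}$. Since $T\le m^2$ and $\log r\le m^{1/8}$, w.h.p. every batch $t$ is a $(K_t,\beta_t)$-batch with $\beta_t=2m^{1/10}/\sqrt{K_t}=o(1)$. Condition on the splitting.

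By Lemma 3 or Lemma 4, the initial lists are $\eta_*$-accurate. Each batch is independent of the list it refines. For large $m$ we have $e^{-cL}\le1/(4L)$ and $e^{-cL}\beta_t\le d_t^{-1/2}$. Theorem 3 and a union bound show that the successive accuracies satisfy
$$\eta^{(t)}\le\frac{\eta^{(t-1)}}{4L}+\frac C{\sqrt{d_t}}\le\eta_* .$$
Since $d\le L\min\{K,d\}$, we have $(4L)^{-T}\le d^{-1/2}$. Hence
$$\eta^{(T)}\le\eta_*(4L)^{-T}+\frac C{\sqrt d}\sum_{i\ge0}4^{-i}2^{(i+3)/2}=O(d^{-1/2}).$$

In Step 4, a user of type $k$ receives a wrong vector only if $\tilde\pi_k\le1/2$. The list is independent of this user, and $\eta^{(T)}\to0$. By Lemma 5, this event has probability at most $2e^{-\mathcal E+\varepsilon L}$ for every fixed $\varepsilon>0$. By Markov's inequality, w.h.p. it occurs for at most $ne^{-\mathcal E+2\varepsilon L}$ users. As $\mathcal E\asymp L$, this is the claimed count. All other users have error at most $C/\sqrt d$ by (5).

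Apart from the search, every step takes polynomial time. Finally, let $r\le\sqrt m$. Then $r^2/L\le r^2/\log r\le2m/\log m$, so
$$\frac{r^4\log m}{nL^3}\le\frac{2r^2m}{nL^2}.$$
This proves the last assertion. ∎

### B. Proof of Theorem 2

*Part 1.* Let $k=z_u$. Divide $[0,b]^m$ into cubes of side $a=b/\lceil\sqrt d\,\rceil\asymp\min\{1,d^{-1/2}\}$. Reveal the cube containing $\theta_k$, together with all other score vectors.

Consider a reference experiment in which the users of type $k$ follow a fixed corner of this cube. By (7), the likelihood ratio of the true experiment has second moment at most $e^{CKLa^2}\le e^{Cm}$ under the reference experiment.

In the reference experiment, $\theta_k$ is uniform on the cube and independent of $\hat\theta_u$. The points of the cube with $\|\theta_k^\circ-\hat\theta_u\|_2\le\varepsilon a\sqrt m$ lie in a cylinder of length $a\sqrt m$ and radius $\varepsilon a\sqrt m$. They therefore have probability at most $\sqrt m(C\varepsilon)^{m-1}$. By Cauchy–Schwarz, the probability of this event in the true experiment is at most
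$$\bigl(e^{Cm}\sqrt m\,(C\varepsilon)^{m-1}\bigr)^{1/2}\le e^{-m}$$
for a small constant $\varepsilon$. Since $\|\theta_k^\circ\|_2\le b\sqrt m$, part 1 follows.

*Reduction for parts 2 and 3.* Reveal all score vectors. By (5), if $\mathrm{err}_u<1/2$, then the centered score vector nearest to $\hat\theta_u$ identifies $z_u$. So it suffices to count wrong guesses of the types. Put
$$q=\frac1r\,\mathbb E_Q\Bigl[\sum_j\lambda_j-\max_j\lambda_j\Bigr].$$
Independent types remain independent given the data. A guess of $z_u$ is right with conditional probability at most $\max_j\pi_j(R_u)$, and these variables are independent with mean $1-q$. Thus the number of wrong guesses stochastically dominates $\mathrm{Bin}(n,q)$.

The equal-size model arises by conditioning on the most likely vector of cluster sizes. There are at most $\binom{n+r}r\le(e(K+1))^r$ such vectors. The conditioning therefore multiplies probabilities by at most $(e(K+1))^r\le(2e)^n$.

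*Part 2.* By (5), the bound $\operatorname{Var}_j\xi_j\le b^2L$ and Chebyshev's inequality,
$$1-q=\frac1r\mathbb E_Q\max_j\lambda_j\le r^{-\delta/2}+\max_jP_j\bigl(\xi_j>(1-\delta/2)\log r\bigr)\to0 .$$
The probability of at least $\varepsilon n$ right guesses is at most $2^n(1-q)^{\varepsilon n}=o((2e)^{-n})$. This covers both models.

*Part 3.* Here $L=O(\log n)$, so $p\to0$. Fix $0<\varepsilon<I-\kappa$. Take $\rho=1$ if $g'(1)\ge\kappa+\varepsilon$. Otherwise choose $\rho\in(0,1)$ with $g'(\rho)=\kappa+\varepsilon$. Put
$$s=\frac1{1+\rho},\qquad x=\phi(s)^{1+\rho},\qquad y=x\,\frac{\phi'(s)}{\phi(s)} .$$
Differentiation gives $g'(\rho)=sy-x\log\phi(s)$.

For a set $J$ of $i\in\{2,3\}$ types, define
$$\Xi_J=\phi(s)^{(1+\rho-i)N}\prod_{j\in J}\lambda_j^s .$$
By (4), (6) and the symmetry of $F$, we have $\mathbb E_Q\Xi_J=e^{-Lg(\rho)+o(L)}$. The tilted law $Q_J\propto\Xi_JQ$ is a product measure. Under it, (4) shows that $N$ has mean $(x+o(1))L$, and that each $\xi_j$ with $j\in J$ has mean $(y+o(1))L$. All these variables have variance $O(L)$.

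Let $\mathcal A_j=\{|N-xL|+|\xi_j-yL|\le\varepsilon_mL\}$, where $\varepsilon_m\to0$ slowly enough that $Q_J(\bigcap_{j\in J}\mathcal A_j)\to1$ uniformly in $J$. On this intersection,
$$\log\Xi_J=L\bigl[y+(i-1-\rho)g'(\rho)+o(1)\bigr].$$
Changing measure back to $Q$ gives
$$Q\Bigl(\bigcap_{j\in J}\mathcal A_j\Bigr)=\exp\Bigl(-L\bigl[g(\rho)+y+(i-1-\rho)g'(\rho)+o(1)\bigr]\Bigr).$$
Since $g'(\rho)>\kappa$, the sum of these probabilities over triples is negligible compared with the sum over pairs.

Let $V$ count the events $\mathcal A_j$ that occur. Then $\sum_j\lambda_j-\max_j\lambda_j\ge e^{yL-o(L)}(V-1)_+$. Also $(V-1)_+\ge\binom V2-\binom V3$. Therefore
$$q\ge\exp\Bigl(-L\bigl[g(\rho)+(1-\rho)g'(\rho)-\kappa+o(1)\bigr]\Bigr)\ge e^{-\mathcal E-\varepsilon L-o(L)} .$$
As $\varepsilon$ is arbitrary, $q\ge e^{-(1+o(1))\mathcal E}$.

The probability of fewer than $nq/2$ wrong guesses is at most $e^{-nq/8}$. For independent types, $nq\ge n^{\delta/2}\to\infty$. For equal sizes, $nq\ge rK^{\delta/2}\gg r\log(e(K+1))$, which absorbs the conditioning. ∎

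### C. Proof of Theorem 3

Fix $k$. We verify the hypotheses of Lemma 6 for the set $\Gamma$ of users with label $k$, taking $\theta=\theta_k$ and $A=K'L$. For any function $G\ge0$ of $R$, a change of measure, Cauchy–Schwarz and (3) give
$$\sum_{j\ne k}\mathbb E_j[\tilde\pi_kG]=\mathbb E_k\Bigl[(1-\pi_k)\frac{\tilde\pi_k}{\pi_k}G\Bigr]\le e^{-c_0L/2}(\mathbb E_kG^2)^{1/2}. \tag{8}$$

Choose $t>0$ with $e^{2t}-1=c_0$, so that $\mathbb Ee^{2tN}\le e^{c_0L}$. Using (8) with $G=e^{tN}$, we obtain
$$\mathbb E\exp\Bigl(t\sum_{u\in\Gamma}N_u\Bigr)\le\exp\bigl(2K'L(e^t-1)+2K'\bigr)\le e^{CA}.$$
Markov's inequality gives the required bound on the number of comparisons.

Next fix $\gamma\in[0,b]^m$. Put $\tau=|\gamma-\theta_k|_*\le2b$ and $V=(\lambda(\gamma)/\lambda_k)^{1/2}$, so that $\mathbb E_kV^2=1$. By independence of the users,
$$\Pi:=\mathbb E\,e^{(\mathcal L(\gamma)-\mathcal L(\theta_k))/2}=\prod_j\bigl(1+\mathbb E_j[\tilde\pi_k(V-1)]\bigr)^{w_jK'} .$$

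*Case $L\tau^2\ge1$.* By (3) and (7), the base of the factor $j=k$ is at most
$$\mathbb E_kV+\mathbb E_k(1-\tilde\pi_k)\le e^{-cL\tau^2}+e^{-c_0L}\le e^{-c'L\tau^2}$$
for large $L$ and a constant $c'>0$. By (8), the other factors multiply to at most $\exp(2K'e^{-c_0L/2})$. Hence $\log\Pi\le-cA\tau^2$.

*Case $L\tau^2<1$.* We have $\log\Pi\le K'\,\mathbb E_k[\omega(V-1)]$, where
$$\omega=\tilde\pi_k\sum_jw_j\frac{\lambda_j}{\lambda_k}=\sum_j\tilde\pi_jw_je^{\Delta_k-\Delta_j}.$$
Let $\chi=1-\mathbb E_kV$. Then $\chi\ge cL\tau^2$ by (7), and $\mathbb E_k(V-1)^2=2\chi$. Since $w_k\ge1/2$,
$$\mathbb E_k[\omega(V-1)]\le-w_k\chi+\sqrt{2\chi\,\mathbb E_k(\omega-w_k)^2}\le-\frac\chi4+2\,\mathbb E_k(\omega-w_k)^2 .$$
Put $G_j=\pi_je^{6D}$. Jensen's inequality and $|e^x-1|\le|x|e^{|x|}$ give
$$(\omega-w_k)^2\le\sum_{j\ne k}\tilde\pi_j\bigl(w_je^{\Delta_k-\Delta_j}-w_k\bigr)^2\le C\sum_{j\ne k}G_j\,(\beta^2+\Delta_k^2+\Delta_j^2).$$

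Setting one or two coordinates of $R$ to zero changes $G_j$ by a bounded factor, and makes it independent of those coordinates. Thus, for all pairs $e,e'$,
$$\mathbb E_k\bigl[G_j|R_eR_{e'}|\bigr]\le C\,\mathbb E_kG_j\;\mathbb E|R_eR_{e'}| .$$
For every type $l$ we have $|\Delta_l|\le\sum_e|R_e||\tilde\theta_{l,e}-\theta_{l,e}|$. Expanding the square gives
$$\mathbb E_k[G_j\Delta_l^2]\le C(L+L^2)\eta^2\,\mathbb E_kG_j .$$
By (3), $\sum_{j\ne k}\mathbb E_kG_j\le e^{-c_0L}$. So $\mathbb E_k(\omega-w_k)^2\le CL^2e^{-c_0L}(\eta+\beta)^2$.

In both cases, $\log\Pi\le-cA\tau^2+B$ with $B=CK'L^2e^{-c_0L}(\eta+\beta)^2$. Lemma 6 and a union bound over $k$ finish the proof. ∎

### D. Proof of Lemma 1

Put $t=pm$ and $\Lambda=\log(mn)$. A user of type $k$ has $\mathbb ES_u=t\bar h_k$, where $\bar h_{k,i}=\frac1m\sum_jf(\theta_{k,i}-\theta_{k,j})$. The variable $\langle\bar h_k,\bar h_l\rangle/m$ has mean $\nu^2\mathbb 1\{k=l\}+O(1/m)$, and it changes by $O(1/m)$ with the scores of one item. As in (4), w.h.p.
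$$\langle\mathbb ES_u,\mathbb ES_v\rangle=t^2m\bigl(\nu^2\mathbb 1\{z_u=z_v\}+o(1)\bigr)\qquad\text{for all }u,v.$$

Since $L\gg\Lambda$, w.h.p. each user makes at most $2L$ comparisons, of which at most $D_0=C(t+\Lambda)$ involve any given item. Then $x=S_v$ and $x=\mathbb ES_v$ both satisfy $\|x\|_\infty\le D_0$ and $\|x\|_2^2\le4LD_0$.

For a fixed such $x$, we have $\operatorname{Var}\langle S_u,x\rangle\le t\|x\|_2^2$. By Bernstein's inequality, with probability at least $1-(mn)^{-3}$,
$$|\langle S_u-\mathbb ES_u,x\rangle|\le C\bigl(\sqrt{tLD_0\Lambda}+D_0\Lambda\bigr).$$
This is $o(t^2m)$, because $tL\asymp t^2m\ge\Lambda^{5/2}$ and $tm\gg\Lambda$. Apply the bound to both terms of
$$\langle S_u,S_v\rangle-\langle\mathbb ES_u,\mathbb ES_v\rangle=\langle S_u-\mathbb ES_u,S_v\rangle+\langle\mathbb ES_u,S_v-\mathbb ES_v\rangle,$$
and take a union bound over $u\ne v$. ∎

### E. Proof of Lemma 2

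Each user is discarded independently with probability $o(1)$, and $K'\gg\log r$. So w.h.p. the remaining users form a $(K',o(1))$-batch. Condition on this set. The selected pairs are then uniform $\ell$-subsets of their classes. Given the scores, the vectors $Z_u^a$ are independent.

*The signal.* The entries of $H$ are independent, centered and bounded by $1$, with variance $\nu^2$. Let $\mathcal N$ be a $1/4$-net of the unit sphere of $\mathbb R^r$ with at most $9^r=e^{o(m)}$ points. The norm of a symmetric $r\times r$ matrix is at most twice the largest absolute value of its quadratic form on $\mathcal N$.

For $y\in\mathcal N$, the coordinates of $x=yH$ are independent and sub-Gaussian with variance proxy $1$. Their fourth moments are at most $3$. By Bernstein's inequality and a union bound, for each fixed $t>0$, w.h.p.
$$\|HH^\top-\nu^2m\,\mathrm{Id}\|=o(m),\qquad\sum_ix_i^2\,\mathbb 1\{|x_i|>t\}\le\frac{4m}{t^2}\quad\text{for all }y\in\mathcal N. \tag{9}$$
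In particular, $H^\top H$ is feasible for the semidefinite program.

Let $H_a$ be the matrix whose $k$th row is the mean of $Z_u^a$ for type $k$. Each item lies in $m/5+O(1)$ pairs of each class. Up to an error $O(1/m)$, the entry $(H_a)_{k,i}$ is thus an average of that many terms $f(\theta_{k,i}-\theta_{k,j})$. Given $\theta_{k,i}$, these terms are independent with mean $H_{k,i}$. Hence $\mathbb E\|H_a-H\|_F^2\le Cr=o(m)$, and w.h.p.
$$\|H_a-H\|=o(\sqrt m). \tag{10}$$
Given the scores, $\mathbb EM=H_4^\top\operatorname{diag}(w)H_5$. This is within $o(m)$ of $H^\top H$ in spectral norm, and so within $o(m^2)$ in the norm $\|\cdot\|_{\infty\to1}$.

*The noise.* Fix $x,y\in\{\pm1\}^m$. Write $\langle Z_u^4,x\rangle/m=\mu_u+\sigma_u$ and $\langle Z_u^5,y\rangle/m=\mu_u'+\sigma_u'$, where $\mu_u,\mu_u'$ are the means. Each of these variables is an average of $\ell$ terms in $[-1,1]$. By Maclaurin's inequality, its moment generating function is at most the one obtained by sampling pairs with replacement and drawing independent outcomes. So $\sigma_u$ and $\sigma_u'$ are sub-Gaussian with variance proxy $1/\ell$.

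By (9) and (10), $\sum_u\mu_u^2$ and $\sum_u\mu_u'^2$ are at most $CK'$. Apply the sub-Gaussian tail bound to the linear terms, and Bernstein's inequality to the subexponential products $\sigma_u\sigma_u'$. With probability at least $1-6e^{-2m}$,
$$\frac{|x(M-\mathbb EM)y^\top|}{m^2}\le C\Bigl(\sqrt{\frac m{K'\ell}}+\frac{\sqrt{nm}+m}{K'\ell}\Bigr).$$
The right side is $o(1)$, because $d\to\infty$ and $L\gg r\sqrt{m/n}$. A union bound over the $4^m$ choices of $(x,y)$ gives $\|M-H^\top H\|_{\infty\to1}=o(m^2)$.

Let $W=X-H^\top H$. The choice of $X$ and Grothendieck's inequality give
$$\|W\|_{\infty\to1}\le2\|M-H^\top H\|_G+1=o(m^2).$$
Also $\|W\|\le2m$.

*Passing to the spectral norm.* For $y\in\mathcal N$, split $x=yH$ as $x'+x''$, where $x''$ holds the coordinates larger than $t$ in absolute value. By (9),
$$|xWx^\top|\le t^2\|W\|_{\infty\to1}+2\|W\|\,\|x\|_2\|x''\|_2\le o(m^2)+Cm^2/t .$$
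As $t$ is arbitrary, $\|HWH^\top\|=o(m^2)$. Consequently
$$(H\Phi)(H\Phi)^\top=\frac{(HH^\top)^2+HWH^\top}{\nu^4m^2}$$
is within $o(1)$ of the identity. Replacing the $r$ singular values of $H\Phi$ by $1$ gives $O$. ∎

### F. Proof of Lemma 3

Condition further on classes $4$ and $5$, so that $X$ is fixed and satisfies Lemma 2. The constraints on $X$ give
$$\|\Phi\|^2\le C/m,\qquad\|\mathbf e_i\Phi\|_2^2\le Cr/m^2,\qquad\|\Phi\|_F^2\le Cr/m .$$
By (10), $\|H_a\Phi-O\|=o(1)$.

For matrices $B_1,B_2,B_3$ with rows $B_{a,k}$, each flattening of $\sum_kB_{1,k}\otimes B_{2,k}\otimes B_{3,k}$ has norm at most $\|B_1\|\|B_2\|\|B_3\|$. Indeed, it is the product of one transposed factor with a submatrix of the Kronecker product of the other two. By telescoping, every flattening of $\mathbb E\mathcal T-\sum_ko_k^{\otimes3}$ has norm $o(1)$.

We next bound the fluctuations. For any vector $x$, the average of $x_e^2$ over a class is at most $C\|x\|_2^2/m$. Terms $R_ex_e$ sampled without replacement have nonpositive covariances. Hence $\operatorname{Cov}(Z_u^a)\preceq C(m/\ell)\,\mathrm{Id}$. It follows that $\operatorname{Cov}(Y_u^a)$ has norm at most $C/\ell$ and trace at most $Cr/\ell$. With $\psi=1+r/\ell$, we obtain
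$$\mathbb E\|Y_u^a\|_2^2\le C\psi,\qquad\Bigl\|\sum_u\mathbb E\,(Y_u^a)^\top Y_u^a\Bigr\|\le CK\psi .$$

Let $G_u=(Y_u^1)^\top(Y_u^2\otimes Y_u^3)$. Independence of the three classes gives
$$\mathbb EG_uG_u^\top\preceq C\psi^2\,\mathbb E(Y_u^1)^\top Y_u^1,\qquad\mathbb EG_u^\top G_u\preceq C\psi^2\,\mathbb E\bigl[(Y_u^2)^\top Y_u^2\bigr]\otimes\mathrm{Id}.$$
Summed over $u$, both have norm at most $CK\psi^3$.

Each comparison contributes a vector of norm at most $C\sqrt r/\ell$ to $Y_u^a$. Reveal the $\ell$ comparisons one at a time. By swapping pairs, any two choices at one step can be continued so that the final samples differ in at most two terms. Azuma's inequality therefore gives
$$\mathbb P\bigl(\|Y_u^a\|_2\ge C\sqrt\psi+t\bigr)\le e^{-ct^2\ell/r}.$$
Thus $\mathbb E\max_u\|G_u-\mathbb EG_u\|^2\le C\psi^3\log^3n$.

Tropp [25, Theorem I] proves the following for independent centered $d_1\times d_2$ matrices $B_u$:
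$$\mathbb E\Bigl\|\sum_uB_u\Bigr\|^2\le Cv\log(d_1+d_2)+C\log^2(d_1+d_2)\,\mathbb E\max_u\|B_u\|^2,$$
where $v=\max\{\|\sum_u\mathbb EB_uB_u^\top\|,\|\sum_u\mathbb EB_u^\top B_u\|\}$. Take $B_u=(G_u-\mathbb EG_u)/K'$, and note that $m\le K^3$ and $n\le K^4$. Each flattening then satisfies
$$\mathbb E\|\mathcal T-\mathbb E\mathcal T\|^2\le\frac{C\psi^3\log m}K\le C\Bigl(\frac{\log m}K+\frac{r^4\log m}{nL^3}\Bigr)=o(1).$$

Symmetrization does not increase the largest flattening norm. By [21], the output is within Hausdorff distance $o(1)$ of $\{o_k\}$. The $o_k$ are $\sqrt2$ apart, so exactly one vector $\hat o_k$ is kept near each of them. Therefore, uniformly in $k$,
$$\Bigl\|\hat o_kX^{1/2}-\frac{h_kX}{\nu^2m}\Bigr\|_2\le\sqrt{2m}\,\|\hat o_k-h_k\Phi\|_2=o(\sqrt m).$$
By (9), $\|h_kH^\top H/(\nu^2m)-h_k\|_2=o(\sqrt m)$. Also $\|h_kW\|_1\le\|W\|_{\infty\to1}=o(m^2)$. Together these bounds give $\|\hat o_kX^{1/2}-h_k\|_1=o(m)$.

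Clipping does not increase this error, and $h'\ge f'(b)>0$ on $[0,b]$. Hence $\|\tilde\theta_k-\theta_k\|_2^2\le b\|\tilde\theta_k-\theta_k\|_1=o(m)$ for all $k$. ∎

### G. Proof of Lemma 4

By (5), $\mathbb E_j\xi(\gamma)=(I+o(1))L-\mathrm{KL}(P_j\|P_\gamma)$. Bernstein's inequality gives
$$P_j\bigl(|\xi(\gamma)-\mathbb E_j\xi(\gamma)|\ge\zeta L/2\bigr)\le2e^{-c\zeta^2L}. \tag{11}$$
For the grid point nearest to $\theta_k$, (7) bounds the divergence by $C\zeta^2L\le\zeta L/4$. This point explains each user of type $k$ independently with probability $1-o(1)$. Since $K'\gg\log r$, w.h.p. these $r$ points are all accepted.

Now fix a grid point $\gamma$ with $|\gamma-\theta_j|_*>\eta$ for every $j$. Let
$$J=\{j:\operatorname{avg}_ef(\gamma_e)f(\theta_{j,e})>\zeta\}.$$
By Cauchy–Schwarz and (4),
$$\zeta^2|J|^2\le\operatorname{avg}_e\Bigl(\sum_{j\in J}f(\theta_{j,e})\Bigr)^2\le|J|+o(1)|J|^2 .$$
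So $|J|\le2/\zeta^2$, uniformly in $\gamma$.

For $j\in J$, we have $\mathrm{KL}(P_j\|P_\gamma)\ge c\eta^2L\ge2\zeta L$ when $\zeta$ is small. By (11), $\gamma$ explains a user of type $j$ with probability at most $2e^{-c\zeta^2L}$.

For $j\notin J$,
$$\mathbb E_j\lambda(\gamma)=\prod_e\bigl(1+pf(\gamma_e)f(\theta_{j,e})\bigr)\le e^{\zeta L}.$$
By Markov's inequality, $\gamma$ explains a user of type $j$ with probability at most $e^{-(I-2\zeta)L}$.

Take $2\zeta<I\delta/(1+\delta)$. Since $r\le e^{IL/(1+\delta)}$, the expected number of users explained by $\gamma$ is at most $K'e^{-c'L}$, where $c'>0$ depends on $\zeta$. By a Chernoff bound, $\gamma$ is accepted with probability at most $(4e^{1-c'L})^{K'/4}$. The grid has $e^{O(m)}$ points and $K'L\gg m$, so w.h.p. no such $\gamma$ is accepted.

Finally, $2\eta<b/4<b/\sqrt3-2\eta$. By (5), exactly one point is returned for each type. ∎

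### H. Proof of Lemma 5

Let $\rho\in[0,1]$ maximize $g(\rho)-\rho\kappa$, and put $s=1/(1+\rho)$. As in Gallager's bound,
$$1-\pi_k\le\min\Bigl\{1,\sum_{j\ne k}\frac{\lambda_j}{\lambda_k}\Bigr\}\le\Bigl(\sum_{j\ne k}\frac{\lambda_j^s}{\lambda_k^s}\Bigr)^\rho .$$
The scores are fixed, so we cannot average over the other codewords. We use Hölder's inequality with a weight depending on $N$ instead. Since $1-s\rho=s$,
$$\mathbb E_k(1-\pi_k)\le\mathbb E_Q\Bigl[\lambda_k^s\Bigl(\sum_{j\ne k}\lambda_j^s\Bigr)^\rho\Bigr]\le\Bigl(\mathbb E_Q\bigl[\lambda_k^s\phi(s)^{\rho N}\bigr]\Bigr)^{1-\rho}\Bigl(\sum_{j\ne k}\mathbb E_Q\bigl[\lambda_k^s\lambda_j^s\phi(s)^{(\rho-1)N}\bigr]\Bigr)^\rho .$$
Each expectation on the right has the form (6). By (4) and the symmetry of $F$, each has $\operatorname{avg}_ea_e=\phi(s)^{1+\rho}+o(1)$. Hence
$$\mathbb E_k(1-\pi_k)\le r^\rho e^{-Lg(\rho)+o(L)}=e^{-\mathcal E+o(L)} .$$

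Next, $|\Delta_j|\le\sum_e|R_e||\tilde\theta_{j,e}-\theta_{j,e}|$. The coefficients in this sum are at most $2b$, and their average is at most $\eta$. For each $a>1$ it follows that
$$\mathbb E_ke^{6aD}\le\sum_j\mathbb E_ke^{6a|\Delta_j|}\le re^{C_a\eta L},$$
where $C_a$ depends only on $a$ and $b$. Hölder's inequality, together with $\mathcal E\le L$ and $\log r\le L$, gives
$$\mathbb E_k\bigl[(1-\pi_k)e^{6D}\bigr]\le\exp\bigl(-\mathcal E+2L/a+C_a\eta L+o(L)\bigr).$$
Choose $a$ large, and then $\eta$ small. ∎

### I. Proof of Lemma 6

In this proof, constants may depend on $c_1$ and $C_1$. Let $a=b/\lceil\sqrt{A/m}\,\rceil\asymp\sqrt{m/A}$, and let $\mathcal G=[0,b]^m\cap a\mathbb Z^m$.

Round the coordinates of $\hat\theta$ to neighboring grid values, independently and without bias. By the second derivative bound, $\mathcal L$ falls in expectation by at most $a^2/16$ per comparison. So, with probability at least $1-e^{-m}$, some $\hat\gamma\in\mathcal G$ satisfies
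$$|\hat\gamma-\hat\theta|_*\le2a,\qquad\mathcal L(\hat\gamma)\ge\mathcal L(\theta)-Cm .$$

Identify grid points that differ by a constant vector. This affects neither $\mathcal L$ nor $|\cdot|_*$. Each class has a representative $\gamma\in a\mathbb Z^m$ for which the mean of $\gamma-\theta$ is at most $a$ in absolute value. For this representative, $\|\gamma-\theta\|_2^2\le m|\gamma-\theta|_*^2+ma^2$. Therefore
$$\sum_{\text{classes}}e^{-c_1A|\gamma-\theta|_*^2/2}\le e^{Cm}\prod_{i=1}^m\sum_{j\in\mathbb Z}e^{-c(j-\theta_i/a)^2}=e^{O(m)}.$$
By the hypothesis and Markov's inequality, with probability at least $1-e^{-m}$ every $\gamma\in\mathcal G$ satisfies
$$\tfrac12\bigl(\mathcal L(\gamma)-\mathcal L(\theta)\bigr)+\tfrac{c_1}2A|\gamma-\theta|_*^2\le B+Cm .$$
Taking $\gamma=\hat\gamma$ proves the lemma. ∎

## VII. Conclusions

Recovering almost all users' preferences in this model has two costs. Each user must supply a growing number of comparisons that exceeds $\log r/I$, and each type must supply $\omega(m)$ comparisons in total. Above this threshold, not knowing the types costs only a constant factor in the estimation error.

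Three questions remain open. First, outside condition (2) and the dense case, our initialization takes exponential time. The Gaussian results [15]–[17] suggest a computational gap in part of that range, but we prove no hardness. Second, for exactly equal cluster sizes, we show that the exponent $\mathcal E$ is optimal only when $\mathcal E\le(1-\delta)\log K$. Third, the algorithm uses $r$ and the score distribution, and we do not know whether it can adapt to them.
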